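\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,booktabs,enumitem,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{The Optimal Order of Convergence for Quasi-Sharp\\ Variational Inequalities with Subquadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-free extragradient methods were recently shown to converge linearly on $p$-quasi-sharp variational inequalities (VIs) with $p<2$. We determine how far this rate can be improved. Consider an average of $N$ operators, each $L$-Lipschitz, on a known closed convex set of arbitrary dimension, with quasi-sharpness constant $\mu$ and initial distance at most $R$. For $1<p<2$, the least number of passes over the components with which a randomized algorithm reaches distance $\eps\le R/10$ with probability $2/3$ lies between $\Lambda+c\kappa-C_p$ and $\Lambda+C_p(1+\kappa)$. Here $\kappa=LR^{2-p}/(\mu\sqrt N)$, and $\Lambda$ is an explicit term equal to $\log\log(1/\eps)/\log(1/(p-1))+\mathcal O(1)$ as $\eps\to0$. The optimal order of convergence per pass is therefore $1/(p-1)$, and variance reduction cannot raise it. The lower bound on the order holds on a single planar set, even for gradients of smooth convex functions. A parameter-free method attains this order under $\alpha$-symmetric generalized smoothness. For $p=1$ and Lipschitz components, an exact solution costs $\Theta(N+\sqrt N LR/\mu)$ evaluations.
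\end{abstract}

\section{Introduction}\label{sec:intro}

Let $U\subseteq\R^m$ be closed and convex, and let $F:U\to\R^m$. The associated variational inequality (VI) asks for $u^*\in U$ with
\begin{equation}\label{eq:vi}
\ip{F(u^*)}{u-u^*}\ge0,\qquad\forall u\in U.
\end{equation}
We write $U^*$ for the set of solutions. In learning problems the operator is often an average $F=\frac1N\sum_{i=1}^NF_i$. Work is then measured in component evaluations, and we call $N$ evaluations a \emph{pass}.

\paragraph{Quasi-sharpness below the quadratic exponent.}
The operator is $p$-quasi-sharp if
\begin{equation}\label{eq:qs}
\ip{F(u)}{u-u^*}\ge\mu\dist^p(u,U^*),\qquad u\in U,\quad u^*\in U^*.
\end{equation}
Monotonicity is not required. Vankov, Nedi\'c and Sankar \cite{VNS} obtained rates for $p\ge2$ under the $\alpha$-symmetric generalized smoothness of \cite{CZLL}. Chu, Liu and Huang \cite{CLH} removed the problem constants from the stepsizes and reached the range $p<2$. There they prove linear convergence for their deterministic method PF-AEG. Under additional tail conditions, they also prove linear convergence in expectation for its variance-reduced version AEG-VR. We ask what the best possible rate in this range is.

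\paragraph{Superlinear convergence under subquadratic growth.}
Growth with an exponent $p\in(1,2)$ has long been known to speed up particular methods. Dunn \cite{Dunn} proved superlinear convergence of gradient projection for minimization problems, with finite termination at $p=1$. The proximal point method has order
\[
q:=\frac1{p-1};
\]
see \cite{Luque} and \cite[Section~8.4]{JSY}. We know of no earlier lower bound showing that this order is optimal among all algorithms.

The obstacle is that, for a Lipschitz operator, subquadratic growth must come from the shape of $U$, and the algorithm knows $U$. It can list the points at which $U$ is sharp enough to carry a solution. If $U$ is semialgebraic, this list is finite (Proposition~\ref{prop:tame}). A hard set must contain many sharp points, arranged so that the operator reveals the correct one only gradually.

\paragraph{Finite sums and lower bounds.}
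Alacaoglu and Malitsky \cite{AM} developed variance-reduced extragradient methods, and Nan, Gao and Kroer \cite{NGK} proved linear convergence of such a method for weakly sharp monotone problems. For monotone sums, Zhou \cite{Zhou} reaches residual $\eps$ with $\mathcal O(N+\sqrt NLR/\eps)$ evaluations and gives a matching bound for linear-span algorithms. In the monotone case, that upper bound already yields our upper bound for $p=1$. With restarts, it also yields order $q$ per constant number of passes.

Hannah et al.\ \cite{HLOY} showed that variance reduction improves the linear rate per pass on well-conditioned sums. Peng, Tang and Jia \cite{PTJ} obtained $\sqrt N$ lower bounds for individually smooth nonconvex sums by hiding a weak signal in every component. Lower bounds for monotone generalized-smooth VIs appear in \cite{RFGS}, and a doubly logarithmic lower bound for second-order convex optimization in high dimension appears in \cite{ASS}. These lower bounds do not address \eqref{eq:qs} with $p<2$.

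\paragraph{Main contributions.}
For $1\le p<2$, components that are $L$-Lipschitz, and initial distance at most $R$, define
\begin{equation}\label{eq:params}
\ell:=\Bigl(\frac{\mu\sqrt N}{L}\Bigr)^{\frac1{2-p}},\qquad
\kappa:=\Bigl(\frac R\ell\Bigr)^{2-p}=\frac{LR^{2-p}}{\mu\sqrt N},\qquad
\Lambda:=\log_q\frac{\log(e+\ell/\eps)}{\log(e+\ell/R)},
\end{equation}
with $\Lambda:=0$ when $p=1$. Let $\mathcal T(\eps)$ be the dimension-free randomized complexity of reaching distance $\eps$, as defined in Section~\ref{sec:prelim}.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Matching complexity bounds.}
For $0<\eps\le R/10$, Theorems~\ref{th:lower} and~\ref{th:upper} give
\begin{equation}\label{eq:main}
\max\Bigl\{\frac13,\ \Lambda+c\kappa-C_p\Bigr\}\le\frac{\mathcal T(\eps)}N\le\Lambda+C_p(1+\kappa).
\end{equation}
The constant $c>0$ is absolute, and $C_p$ depends only on $p$. When $LR^{2-p}/\mu\le\sqrt N$, this determines the optimal number of passes to within an additive constant. For $p=1$ the upper bound produces an exact solution.

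\item \textbf{A planar obstruction to higher order.}
For $1<p<2$, we construct a compact convex set in $\R^2$ and a random sum of smooth convex functions on which every randomized algorithm almost surely has order at most $q$ per pass (Theorem~\ref{th:order}). The construction and its counting argument are the main new ingredients of this paper.

\item \textbf{The optimal order without parameters.}
Under generalized smoothness and $1<p<2$, PF-AEG has order $q$ per iteration, and an example shows that this is exact. An iteration costs two passes. A parameter-free modification has order $q$ per pass (Theorem~\ref{th:pf}). Both methods terminate finitely when $p=1$, and the range $p<1$ contains only problems with $U^*=U$.
\end{enumerate}
Table~\ref{tab} compares these statements with the closest earlier ones.

\begin{table}[H]
\centering\small
\caption{Guarantees for quasi-sharp and weakly sharp VIs with $p<2$.}\label{tab}
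\begin{tabular}{llll}
\toprule
Result & Operators & Exponent & Guarantee\\
\midrule
PF-AEG \cite{CLH} & generalized smooth & $p<2$ & linear\\
AEG-VR \cite{CLH} & generalized smooth, tail conditions & $p<2$ & linear in expectation\\
\cite{NGK} & monotone, Lipschitz & weakly sharp & linear in expectation\\
\midrule
Theorem~\ref{th:pf} & generalized smooth & $1<p<2$ & order $q$ per pass\\
Theorem~\ref{th:order} & smooth convex components on $\R^2$ & $1<p<2$ & no higher order\\
Theorems~\ref{th:lower}, \ref{th:upper} & Lipschitz components & $1\le p<2$ & two-sided bound \eqref{eq:main}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the assumptions and the oracle model. Section~\ref{sec:pf} treats parameter-free methods. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:vr} matches them with a variance-reduced method. Section~\ref{sec:conc} lists the remaining questions.

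\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Assumptions}

Norms are Euclidean, $P_C$ is the projection onto $C$, and $d(u):=\dist(u,U^*)$. The constants $c,C$ in complexity bounds are absolute, while $c_p,C_p$ depend only on $p$. The values of $c$, $C$ and $C_p$ may change from line to line.

\begin{assumption}\label{a1}
$U$ is a nonempty closed convex subset of $\R^m$.
\end{assumption}

\begin{assumption}[Generalized smoothness]\label{a2}
$F$ is continuous, and there are $L_0,L_1\ge0$ and $\alpha\in(0,1]$ such that
$\|F(u)-F(v)\|\le\bigl(L_0+L_1\max_{w\in[u,v]}\|F(w)\|^\alpha\bigr)\|u-v\|$ for $u,v\in U$.
\end{assumption}

\begin{assumption}[Quasi-sharpness]\label{a3}
$U^*\ne\emptyset$, and \eqref{eq:qs} holds with $\mu,p>0$.
\end{assumption}

\begin{assumption}[Lipschitz components]\label{a4}
$F=\frac1N\sum_iF_i$, and each $F_i$ is $L$-Lipschitz on $U$.
\end{assumption}

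Under Assumption~\ref{a4}, both $F$ and its components satisfy Assumption~\ref{a2} with $L_1=0$. Our hard instances therefore belong to the classes studied in \cite{CLH}.

An algorithm is given $U$, the numbers $N,L,\mu,p,R$, and a point $u_0\in U$ with $d(u_0)\le R$. A query $(i,u)$ with $u\in U$ returns $F_i(u)$. Queries may be adaptive and randomized, and all other computation is free. Without loss of generality, an algorithm is defined on every sequence of answers. We let $\mathcal T(\eps)$ be the least $T$ such that some algorithm with at most $T$ queries outputs $\hat u$ with $\Prob(d(\hat u)\le\eps)\ge2/3$ on every instance, of every dimension, that satisfies Assumptions~\ref{a1}, \ref{a3} and~\ref{a4}. Our hard operators are $L$-Lipschitz on the whole space, and the lower bounds also allow queries outside $U$.

Replacing $F_i(u)$ by $F_i(\ell u)/(\mu\ell^{p-1})$ and $U$ by $U/\ell$ gives
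\begin{equation}\label{eq:norm}
\mu=1,\qquad L=\sqrt N,\qquad \ell=1,\qquad\kappa=R^{2-p}.
\end{equation}
We use this normalization in Sections~\ref{sec:lower} and~\ref{sec:vr}.

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Then $F$ is Lipschitz on bounded subsets of $U$, and the following statements hold.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item If $u^*\in U$ and $\ip{F(u)}{u-u^*}\ge\mu\|u-u^*\|^p$ for all $u\in U$, then $U^*=\{u^*\}$.
\item Under Assumption~\ref{a3}, $U^*$ is closed and convex. If moreover $p<1$, then $U^*=U$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows because $F$ is bounded on compact convex subsets of $U$. Let $M$ be the closed convex set of all $v\in U$ with $\ip{F(u)}{u-v}\ge0$ for every $u\in U$. Letting $u$ tend to $v$ along segments shows that $M\subseteq U^*$.

In (i) we have $u^*\in M$, and any solution $u$ satisfies $0\ge\ip{F(u)}{u-u^*}\ge\mu\|u-u^*\|^p$. In (ii), \eqref{eq:qs} gives $U^*=M$, and also $\mu d(u)^{p-1}\le\|F(u)\|$ for $u\in U\setminus U^*$. When $p<1$, the latter fails as $u$ moves along a segment to its nearest solution.
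\end{proof}

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $x\in U$, $\lambda>0$ and $g\in\R^m$. Put $y=P_U(x-\lambda g)$, $x^*=P_{U^*}(x)$ and $\delta=\|g-F(x)\|$. If $F$ is $L$-Lipschitz on $\{x,x^*\}$, then
\begin{equation}\label{eq:step1}
\|y-x\|\le(2+\lambda L)d(x)+\lambda\delta.
\end{equation}
If $F$ is also $L$-Lipschitz on $\{x,y\}$ and $y\notin U^*$, then
\begin{equation}\label{eq:step2}
\mu d(y)^{p-1}\le\delta+(L+\lambda^{-1})\|y-x\|\le(2+\lambda L)\bigl(\delta+(L+\lambda^{-1})d(x)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $x^*=P_U(x^*-\lambda F(x^*))$, nonexpansiveness gives $\|y-x^*\|\le d(x)+\lambda(\delta+Ld(x))$. This proves \eqref{eq:step1}. With $y^*=P_{U^*}(y)$, the projection inequality reads $\ip{g+(y-x)/\lambda}{y-y^*}\le0$. Hence $\mu d(y)^p\le\ip{F(y)-g-(y-x)/\lambda}{y-y^*}$, and \eqref{eq:step2} follows.
\end{proof}

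Starting from $z_0\in U$ and $\lambda_0>0$, PF-AEG computes
\begin{equation}\label{eq:pfaeg}
\begin{gathered}
t_k=P_U(z_k-\lambda_kF(z_k)),\qquad z_{k+1}=P_U(z_k-\lambda_kF(t_k)),\\
\lambda_{k+1}=\min\Bigl\{\Bigl(1+\frac1{(k+1)^2}\Bigr)\lambda_k,\ \frac{\|z_k-t_k\|^2}{2\lambda_k\|F(z_k)-F(t_k)\|^2},\ \frac1{\|F(z_{k+1})\|^2}\Bigr\},
\end{gathered}
\end{equation}
where a fraction with zero denominator equals $+\infty$.

\begin{lemma}[{\cite[Lemma~3.1 and Theorem~3.4]{CLH}}]\label{lem:clh}
Under Assumptions~\ref{a1}--\ref{a3}, the stepsizes in \eqref{eq:pfaeg} converge to some $\lambda_\infty\in(0,\infty)$, and $z_k$ and $t_k$ converge to a common solution.
\end{lemma}

\begin{lemma}[Ball \cite{Ball}]\label{lem:ball}
The density of a sum of $n$ independent uniform variables on $[-1,1]$ is at most $(2n)^{-1/2}$.
\end{lemma}

This is the bound $\sqrt2$ on hyperplane sections of the unit cube, after rescaling.

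\section{Parameter-Free Superlinear Extragradient Method}\label{sec:pf}

\subsection{Algorithmic Framework}

Near a solution with $p<2$, the correction step of the extragradient method is unnecessary. Algorithm~\ref{alg:pf} keeps PF-AEG for global convergence and tries plain projected steps after each of its iterations.

\begin{algorithm}[ht]
\caption{PF-AEG with Trial Projection Steps}\label{alg:pf}
\textbf{Initialization:} Take $z_0\in U$, $\lambda_0>0$ and $k=0$.

\textit{Step 1:} Compute $z_{k+1}$ and $\lambda_{k+1}$ by \eqref{eq:pfaeg}.

\textit{Step 2:} Put $y_0=z_{k+1}$, and compute $y_{j+1}=P_U(y_j-F(y_j))$ for $j=0,1,\dots$. Leave this loop at the first $j\ge1$ with $\|y_{j+1}-y_j\|>\frac12\|y_j-y_{j-1}\|$.

\textit{Step 3:} Discard the points $y_j$, increase $k$ by one, and go to Step~1.
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{th:pf}
Let Assumptions~\ref{a1}--\ref{a3} hold with $1\le p<2$.
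\begin{enumerate}[label=\textbf{(\roman*)}]
\item If $p>1$, PF-AEG satisfies $d(z_{k+1})\le A\,d(z_k)^q$ for an instance-dependent constant $A$. If $p=1$, then $z_k\in U^*$ for all large $k$.
\item For each $p\in(1,2)$ there is an instance on which $d(z_{k+1})/d(z_k)^q$ has a positive limit.
\item In Algorithm~\ref{alg:pf}, some execution of Step~2 never ends, and its iterates converge to a solution. They satisfy $d(y_{j+1})\le A\,d(y_j)^q$ if $p>1$, and $y_j\in U^*$ for large $j$ if $p=1$. Each of these steps evaluates $F$ once.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)} By Lemma~\ref{lem:clh}, the iterates and their nearest solutions lie in a bounded set, on which $F$ is Lipschitz. The stepsizes are bounded above and away from zero. Inequality \eqref{eq:step1} gives $\|F(t_k)-F(z_k)\|=\mathcal O(d(z_k))$. Now \eqref{eq:step2} with $g=F(t_k)$ shows that either $z_{k+1}\in U^*$ or $d(z_{k+1})^{p-1}=\mathcal O(d(z_k))$. Both claims follow, since $d(z_k)\to0$.

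\textbf{(ii)} Take $U=\{(x,y):|x|^p\le y\le1\}$ and $F\equiv(0,1)$. On $U$ we have $\|(x,y)\|^p\le2y$, so Assumption~\ref{a3} holds with $U^*=\{0\}$. Start at $z_0=(x_0,x_0^p)$ with $0<x_0<1$. The projection conditions give $z_k=(x_k,x_k^p)$ with $0<x_{k+1}<x_k$ and
\[
x_k-x_{k+1}=p\,x_{k+1}^{p-1}\bigl(\lambda_k+x_{k+1}^p-x_k^p\bigr).
\]
Hence $x_k/x_{k+1}^{p-1}\to p\lambda_\infty$, while $d(z_k)/x_k\to1$.

\textbf{(iii)} Suppose that every execution ends. Then $z_k\to\bar u\in U^*$. Let $L$ be a Lipschitz constant of $F$ near $\bar u$, and put $\beta_j=\|y_{j+1}-y_j\|$. As long as the iterates are near $\bar u$, Lemma~\ref{lem:step} gives $\beta_j\le(2+L)d(y_j)$. It also gives $\mu d(y_{j+1})^{p-1}\le(1+L)\beta_j$ unless $y_{j+1}\in U^*$. Since $p<2$, these bounds imply $\beta_{j+1}\le\beta_j/2$ whenever $\beta_j$ is small enough.

For large $k$, both $\|y_0-\bar u\|$ and $\beta_0$ are small. By induction, all $y_j$ stay within $2\beta_0$ of $y_0$, and the loop never ends. This is a contradiction. In an execution that never ends, $\{y_j\}$ is Cauchy, and its limit is a solution because it is a fixed point of $y\mapsto P_U(y-F(y))$. The rates follow from \eqref{eq:step2} with $\delta=0$.
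\end{proof}

On semialgebraic sets, knowledge of $U$ allows finite termination. This explains the Cantor-type boundary used in the next section.

\begin{proposition}\label{prop:tame}
Let $U$ be closed, convex and semialgebraic. There is a finite set $\Sigma\subseteq U$ that contains the solution of every VI on $U$ which satisfies Assumptions~\ref{a2} and~\ref{a3} with $p<2$ and has a unique solution. For such a VI, the point of $\Sigma$ nearest to $z_k$ is the solution for all large $k$.
\end{proposition}

\begin{proof}
Call $(u,g)\in U\times\R^m$ sharp if, for every $A>0$, we have $\ip g{v-u}\ge A\|v-u\|^2$ for all $v\in U$ close enough to $u$. Let $\Sigma$ consist of the first coordinates of sharp pairs. The pair $(u^*,F(u^*))$ is sharp, since locally $\ip{F(u^*)}{v-u^*}\ge\mu\|v-u^*\|^p-L\|v-u^*\|^2$.

The sharp pairs form a semialgebraic set by the Tarski--Seidenberg theorem. If $\Sigma$ were infinite, semialgebraic selection and piecewise smoothness \cite{vdD} would give a $C^1$ curve $(u(t),g(t))$ of sharp pairs with $u'(t)\ne0$. By convexity, $\ip{g(s)}{v-u(s)}\ge0$ for all $v\in U$. Thus, as $s\to t$,
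\[
\ip{g(t)}{u(s)-u(t)}\le\ip{g(t)-g(s)}{u(s)-u(t)}=\mathcal O(\|u(s)-u(t)\|^2).
\]
This contradicts sharpness. The last claim follows from Lemma~\ref{lem:clh}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use the normalization \eqref{eq:norm}, and we assume $1<p<2$ until Section~\ref{sec:chain}. The planar instance is built on a tree of nested intervals. Every node stores one random number per component, and the sum of these numbers selects a child. The selected path leads to the solution. Nodes off this path carry data of the same kind, so a single answer does not certify that a query lies on the path.

\subsection{A Planar Construction}

\paragraph{Scales.}
For $\rho_0\in(0,c_p]$, define
\[
\rho_{k+1}=(2^{-k-12}\rho_k)^q,\qquad \delta_k=2^{-k-3}\rho_k=2^9\rho_{k+1}^{p-1}.
\]
Since $\rho_k\le\rho_0^{q^k}$, we can fix $c_p$ so small that the first inequality below holds for all $k$:
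\begin{equation}\label{eq:scales}
\rho_k^{2-p}\le\frac{4^{-k}}{100},\qquad
\rho_{k+1}\le\frac{4^{-k}\rho_k}{100},\qquad
\sum_{l>k}4^l\delta_l\le\frac{\delta_k}{25}.
\end{equation}
The second inequality follows from $q-1\ge2-p$, and the third follows by summing a geometric series. Taking logarithms in the recursion also gives
\begin{equation}\label{eq:rho}
\log(1/\rho_k)\le q^k\bigl(\log(1/\rho_0)+C_p\bigr).
\end{equation}

\paragraph{The tree.}
A node of depth $k$ is an integer word $v=(j_0,\dots,j_{k-1})$ with $|j_l|\le4^l$. Write $|v|=k$, and set
\[
x_v=\sum_{l<k}10j_l\rho_{l+1},\qquad I_v=[x_v-4\rho_k,\ x_v+4\rho_k].
\]
By \eqref{eq:scales}, the intervals of the children of $v$ are disjoint and lie in $[x_v-\rho_k,x_v+\rho_k]$. For an infinite word $a$, put $x_a=\sum_l10j_l\rho_{l+1}$ and $g_a=\sum_lj_l\delta_l$. Then $|x_a-x_v|\le\rho_{|v|}$ for each prefix $v$ of $a$.

Suppose that $a$ and $a'$ first differ at position $k$, with $j_k-j_k'=n\ge1$. Then $0<x_a-x_{a'}\le12n\rho_{k+1}$, and \eqref{eq:scales} yields
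\begin{equation}\label{eq:sep}
g_a-g_{a'}\ge\tfrac12n\delta_k=256\,n\rho_{k+1}^{p-1}\ge21(x_a-x_{a'})^{p-1}.
\end{equation}

\paragraph{The feasible set.}
Take $\theta=0$. If $\sqrt N\rho_0^{2-p}\le1$, we may instead take $\theta=\sqrt N/2$, which will make the components convex. In both cases $\theta t\le t^{p-1}$ for $0\le t\le2\rho_0$.

The set $X$ of all points $x_a$ is compact and symmetric, contains $0$, and lies in $[-\rho_0,\rho_0]$. Define $h(x_a)=g_a-\theta x_a$. On each gap of $X$, let $h$ be the average of its values at the two endpoints. By \eqref{eq:sep}, $h(x)-h(x')\ge20(x-x')^{p-1}$ for $x>x'$ in $X$. Hence $h$ is nondecreasing on $\operatorname{conv}X$, and
\[
|h(x)-h(x_a)|\ge10|x-x_a|^{p-1},\qquad x\in\operatorname{conv}X.
\]
For $x$ in a gap, this bound follows by using the endpoint farther from $x_a$. The convex function $\psi(x)=\int_0^xh\ge0$ therefore satisfies
\begin{equation}\label{eq:psi}
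\psi(x)-\psi(x_a)-h(x_a)(x-x_a)\ge5|x-x_a|^p.
\end{equation}
With $H=\max\{2,\sup|h|\}$, set
\[
U_0=\{(x,y):x\in\operatorname{conv}X,\ \psi(x)/H\le y\le\rho_0\}.
\]
This compact convex set is deterministic and contains the origin.

\paragraph{The components.}
Let $b$ be the even continuous function that equals $1$ on $[0,1]$, equals $-1$ at $2$, vanishes on $[4,\infty)$, and is affine on $[1,2]$ and on $[2,4]$. It is $2$-Lipschitz, and $B(t)=\int_0^tb$ vanishes outside $[-4,4]$.

At each node $v$, draw independent uniform variables $\omega_{v,1},\dots,\omega_{v,N}$ on $[-1,1]$, and let $S_v$ be their sum. With $k=|v|$ and $\tau_k=2^{-k}\sqrt N$, let $J_v$ be the integer in $[-4^k,4^k]$ nearest to $S_v/\tau_k$. Put
\[
e_v=S_v-\tau_kJ_v,\qquad w_{v,i}=\omega_{v,i}-e_v/N.
\]
Then $|e_v|\le|S_v|\le N$, so $|w_{v,i}|\le2$. Also $\sum_iw_{v,i}=\tau_kJ_v$. Define
\begin{equation}\label{eq:fi}
f_i(x)=\frac\theta2x^2-\frac{\sqrt N}8\sum_v\rho_{|v|}^2\,w_{v,i}\,B\Bigl(\frac{x-x_v}{\rho_{|v|}}\Bigr),\qquad F_i(x,y)=(f_i'(x),H).
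\end{equation}
Thus $F_i$ is the gradient of $f_i(x)+Hy$. The \emph{true path} starts at the root $v_0$ and is given by $v_{k+1}=(v_k,J_{v_k})$. Let $a$ be its infinite word, and put $x^*=x_a$ and $u^*=(x^*,\psi(x^*)/H)$.

\begin{lemma}\label{lem:planar}
Each $f_i'$ is $(\theta+\sqrt N/2)$-Lipschitz, and $f_i$ is convex if $\theta=\sqrt N/2$. Moreover, $\|u^*\|\le2\rho_0$ and $\ip{F(u)}{u-u^*}\ge\|u-u^*\|^p$ for all $u\in U_0$.
\end{lemma}

\begin{proof}
The series \eqref{eq:fi} and its derivative converge uniformly. The nodes whose intervals contain a given $x$ form a chain. In a partial sum up to any depth, all of these nodes except the deepest have $b((x-x_v)/\rho_{|v|})$ locally constant. So each partial sum of the series for $f_i'-\theta x$ has slope at most $\frac{\sqrt N}8\cdot2\cdot2$ in absolute value. This proves the first two claims. The bound on $\|u^*\|$ holds because $\psi/H$ is $1$-Lipschitz.

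The average $f$ of the functions $f_i$ satisfies
\[
f'(x)=\theta x-\sum_k\phi_k(x),\qquad \phi_k(x)=\delta_k\sum_{|v|=k}J_v\,b\Bigl(\frac{x-x_v}{\rho_k}\Bigr).
\]
In particular, $f'(x^*)=\theta x^*-g_a=-h(x^*)$. The function $\phi_k$ is bounded by $2^{k-3}\rho_k$ and is $2^{k-2}$-Lipschitz. Hence, by \eqref{eq:scales},
\[
|\phi_k(x)-\phi_k(x^*)|\le2^{k-2}\min\{\rho_k,|x-x^*|\}\le2^{k-2}\rho_k^{2-p}|x-x^*|^{p-1}\le\frac{2^{-k}}{400}|x-x^*|^{p-1}.
\]
It follows that $(f'(x)-f'(x^*))(x-x^*)\ge-|x-x^*|^p$.

For $u=(x,y)\in U_0$, put $t=y-\psi(x)/H\in[0,1]$. Using \eqref{eq:psi}, we obtain
\[
\ip{F(u)}{u-u^*}=f'(x)(x-x^*)+\psi(x)-\psi(x^*)+Ht\ge4|x-x^*|^p+2t^p.
\]
The right side is at least $\|u-u^*\|^p$, because $\|u-u^*\|\le\sqrt2|x-x^*|+t$.
\end{proof}

By Lemma~\ref{lem:basic}(i), every realization satisfies Assumptions~\ref{a1}--\ref{a4} with $U^*=\{u^*\}$.

\subsection{Query Analysis}

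\begin{lemma}\label{lem:guess}
Fix a node $v$ of depth $k$ and $1\le n\le N$. A deterministic procedure is told $e_v$, adaptively reads $N-n$ of the numbers $\omega_{v,i}$, and names an integer. It names $J_v$ with probability at most $2^{-k}\sqrt{N/(2n)}+4^{-k}/3$.
\end{lemma}

\begin{proof}
Omit the index $v$. Given $S$, the numbers $\omega_i$ are exchangeable and $e$ is fixed. So the sequence $W$ of values read has the same joint law with $S$ as $(\omega_1,\dots,\omega_{N-n})$. By Lemma~\ref{lem:ball}, the conditional density of $S$ given $W$ is at most $(2n)^{-1/2}$.

The integer named is a function $\Gamma(e,W)$. If $|S|\le2^k\sqrt N$, then $|e|\le\tau_k/2$, and success implies
\[
S\in\{\tau_k\Gamma(e',W)+e':|e'|\le\tau_k/2\}.
\]
This set depends only on $W$. It is a countable union of translates of disjoint pieces of an interval of length $\tau_k$, so its measure is at most $\tau_k$. Finally, Chebyshev's inequality gives $\Prob(|S|>2^k\sqrt N)\le4^{-k}/3$.
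\end{proof}

\begin{proposition}\label{prop:count}
Let a randomized algorithm make at most $T$ queries to the planar instance, each returning both $f_i(x)$ and $f_i'(x)$. Its output $\hat u$ satisfies, for every integer $K>T/N$,
\[
\Prob(\|\hat u-u^*\|\le\rho_K)\le\frac4{K-T/N}.
\]
\end{proposition}

\begin{proof}
Append $N$ queries at $\hat u$, one for each component. Call a query \emph{$k$-fresh} if it is the first query to its component with $x\in I_{v_k}$. Call a $k$-fresh query \emph{lucky} if also $x\in I_{v_{k+1}}$. Let $Y_k$ be the number of lucky $k$-fresh queries.

Fix a node $v$ of depth $k$. Condition on the random seed of the algorithm and on the data at all other nodes. This determines whether $v_k=v$; suppose that it does. An answer at $x\notin I_v$ does not depend on the data at $v$. An answer for component $i$ at $x\in I_v$ depends on these data only through $\omega_{v,i}-e_v/N$. Hence the location of the $(N-n+1)$st $k$-fresh query, if there is one, is computed by a procedure as in Lemma~\ref{lem:guess}. This location lies in the interval of at most one child, so it names at most one value for $J_v$. Therefore
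\[
\E Y_k\le\sum_{n=1}^N\Bigl(2^{-k}\sqrt{\frac N{2n}}+\frac{4^{-k}}3\Bigr)\le N\Bigl(\sqrt2\,2^{-k}+\frac{4^{-k}}3\Bigr),\qquad \E\sum_kY_k\le4N.
\]

Suppose that $\|\hat u-u^*\|\le\rho_K$. Then the appended queries lie in $I_{v_K}$, so there are exactly $N$ $k$-fresh queries for each $k\le K$. The intervals $I_{v_k}$ are nested, so a query is $k$-fresh and not lucky for at most one $k$. Consequently,
\[
T+N\ge N(K+1)-\sum_kY_k.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{th:order}
For every $N\ge1$ and $1<p<2$, there are a compact convex set $U\subset\R^2$ and a distribution over $N$-tuples of convex functions with Lipschitz gradients that have the following properties.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item The average gradient is $p$-quasi-sharp on $U$.
\item Let a randomized algorithm query component values and gradients, and let $\hat u_T$ be its output after $T$ queries. Almost surely, there is $A<\infty$ such that
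\[
d(\hat u_T)\ge\exp(-Aq^{T/N})\qquad\text{for infinitely many }T.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Use the planar instance with $\rho_0$ small and $\theta=\sqrt N/2$. Part (i) is Lemma~\ref{lem:planar}. For an integer $t\ge1$, Proposition~\ref{prop:count} and Fatou's lemma give
\[
\Prob\bigl(d(\hat u_T)\le\rho_{\lceil T/N\rceil+t}\text{ for all large }T\bigr)\le4/t.
\]
So almost surely this event fails for some $t$. Now apply \eqref{eq:rho}.
\end{proof}

By Theorem~\ref{th:pf}(iii), Algorithm~\ref{alg:pf} reaches distance at most $\exp(-A'q^{T/N})$ for all large $T$, with an instance-dependent $A'>0$. Its order is therefore optimal.

\subsection{Dependence on the Condition Number}\label{sec:chain}

To obtain the term $\kappa$, we place the planar instance behind a chain of gates. The chain adapts the zero-chain method \cite{CDHS} and the weak hiding of \cite{PTJ}. We use a simplex as its feasible set in order to secure subquadratic growth.

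\begin{theorem}\label{th:lower}
For $1\le p<2$ and $0<\eps\le R/10$,
\[
\mathcal T(\eps)\ge N\max\{1/3,\ \Lambda+c\kappa-C_p\}.
\]
\end{theorem}

\begin{proof}
\textbf{The bound $N/3$.} Take $U=[-R,R]$ and $u_0=0$. Let one uniformly chosen component be the constant $\pm N(2R)^{p-1}$, with a random sign, and let the others vanish. The solution is $\mp R$, and \eqref{eq:qs} holds. With $T\le N$ queries, the success probability is at most $\frac12+\frac T{2N}$.

\medskip\noindent
\textbf{The planar bound.} For $p>1$, take $\theta=0$, $u_0=0$ and $\rho_0=\min\{R/2,c_p\}$. We claim that success with probability at least $1/2$ on the planar instance requires
\begin{equation}\label{eq:planarbound}
T\ge N(\Lambda-C_p).
\end{equation}
If $\eps>\rho_0$, then $\rho_0=c_p$ and $\Lambda\le C_p$, so there is nothing to prove. Otherwise, let $k$ be the largest index with $\rho_k\ge\eps$. Proposition~\ref{prop:count} gives $T\ge N(k-8)$. By \eqref{eq:rho}, $\log(1/\eps)\le C_pq^{k+1}\log(e+1/R)$, so $k\ge\Lambda-C_p$.

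\medskip\noindent
\textbf{The chain.} Put $r=R/6$ and $K=\lfloor r^{2-p}/(2\cdot10^5)\rfloor$, so that $K\ge c\kappa-1$. If $K=0$, then $\kappa$ is bounded, and the preceding bounds suffice. Otherwise $r\ge1$, and $s=r/\sqrt K$ satisfies $s^2\ge2\cdot10^5r^p$.

For a large integer $D$, draw independent uniform vectors $\sigma_{k,i}\in\{\pm D^{-1/2}\}^D$ for $k\le K$ and $i\le N$. Put $\nu_k=N^{-1/2}\sum_i\sigma_{k,i}$. Let $\{\mathbf e_\sigma\}$ be an orthonormal basis indexed by all possible arrays $\sigma$. Call $\sigma$ regular if $\|\nu_k\|\le2$ for all $k$, and define
\[
a_\sigma=(s\nu_1,\dots,s\nu_K,r\mathbf e_\sigma),\qquad V=\operatorname{conv}\{a_\sigma:\sigma\text{ regular}\}.
\]
The simplex $V$ is deterministic. Its diameter is at most $5r$, and its vertices are at least $\sqrt2r$ apart.

Let $U=V\times U_0$, with points $u=(w_1,\dots,w_K,z,x,y)$. Let $\Pi$ be the projection onto the ball of radius $2s$ in $\R^D$. Define the gates
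\[
\chi_0=1,\qquad\chi_k=\min\bigl\{1,\ (2-8\|w_k-s\nu_k\|/s)_+\bigr\}.
\]
With planar data drawn independently of $\sigma$, set
\[
F_i(u)=\Bigl(\Bigl(\frac{\chi_{k-1}}{100}\bigl(\Pi w_k-s\sqrt N\sigma_{k,i}\bigr)\Bigr)_{k\le K},\ -25r^{p-1}\chi_K\mathbf e_\sigma,\ \chi_Kf_i'(x),\ H\Bigr).
\]
For $p=1$, omit $U_0$ and the last two coordinates throughout.

Each gate is $(8/s)$-Lipschitz. Hence the chain part of $F_i$ is Lipschitz with constant $(1+24\sqrt N)/100\le\sqrt N/4$. The $z$-part has constant $200r^{p-1}/s\le1/2$. Since $|f_i'|\le\sqrt N$, the $x$-part has constant at most $0.52\sqrt N$. Thus $F_i$ is $\sqrt N$-Lipschitz.

Suppose that $\sigma$ is regular, and let $\bar u=(a_\sigma,u^*)$. For $u\in U$, let $\vartheta$ be the barycentric weight of $a_\sigma$ in $(w,z)$. Then $\Pi w_k=w_k$ and $\|(w,z)-a_\sigma\|^p\le25r^p(1-\vartheta)$. Lemma~\ref{lem:planar} and the bound $|f'(x)(x-x^*)|\le1$ give
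\[
\ip{F(u)}{u-\bar u}\ge\sum_{k=1}^K\frac{\chi_{k-1}}{100}\|w_k-s\nu_k\|^2+25r^p\chi_K(1-\vartheta)+\|(x,y)-u^*\|^p-(1-\chi_K).
\]
If $\chi_K<1$, the first index with $\chi_k<1$ contributes at least $s^2/6400\ge25r^p+1$ to the sum. So, whether or not $\chi_K=1$,
\[
\ip{F(u)}{u-\bar u}\ge\|(w,z)-a_\sigma\|^p+\|(x,y)-u^*\|^p\ge\|u-\bar u\|^p.
\]
The instance is therefore admissible, with unique solution $\bar u$. As $u_0$ we take a fixed vertex of $V$ paired with $(0,0)$. It lies within $6r=R$ of $\bar u$.

\medskip\noindent
\textbf{The gates stay closed.} Divide the first $Kn_0$ queries into $K$ rounds of $n_0=\lceil N/2\rceil$ queries each. Consider a simulated oracle that answers in round $k$ as if $\chi_l=0$ for all $l\ge k$. Its answers in that round depend only on the arrays $\sigma_{l,\cdot}$ with $l<k$ and on the vectors $\sigma_{k,i}$ for the queried indices $i$.

Consider a query in round $k$ and an index $l\ge k$. Given the random seed and the data just listed for the earlier queries, $\nu_l$ is a known vector plus $N^{-1/2}$ times a sum of $n\ge N/2$ independent sign vectors. For a conditionally independent copy $\nu_l'$, the quantity $\|\nu_l-\nu_l'\|^2$ is an average of $D$ independent, identically distributed, bounded variables with mean $2n/N\ge1$. Thus the conditional probabilities satisfy
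\[
\Prob(\chi_l>0)^2\le\Prob(\|\nu_l-\nu_l'\|\le1/2)\to0\qquad(D\to\infty),
\]
uniformly in the query. Similarly, $\Prob(\sigma\text{ is regular})\to1$. For large $D$, a union bound shows that the following event $\mathcal E$ has probability at least $9/10$: the array $\sigma$ is regular, and $\chi_l=0$ for all $l\ge k$ at every query of every round $k$. On $\mathcal E$, the simulated and true answers agree.

\medskip\noindent
\textbf{Conclusion.} Let an algorithm with $T$ queries succeed with probability $2/3$ on every admissible instance. Then success and $\mathcal E$ occur together with probability above $1/2$. On success, the vertex of $V$ nearest to the $(w,z)$-part of the output is $a_\sigma$, since $\eps<r/\sqrt2$. One more query at that vertex has $\chi_K=1$. If $T<Kn_0$, this contradicts $\mathcal E$. Hence $T\ge Kn_0\ge KN/2$, which settles the case $p=1$.

For $p>1$, we build an algorithm for the planar instance. It samples $\sigma$ itself and answers the first $Kn_0$ queries by the simulation, which needs no planar data. It answers each later query correctly with one planar query, and it outputs the last two coordinates. This algorithm succeeds with probability above $1/2$. By \eqref{eq:planarbound}, $T-Kn_0\ge N(\Lambda-C_p)$, as required.
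\end{proof}

\section{Variance-Reduced Method with an Optimal Number of Passes}\label{sec:vr}

Throughout this section, Assumptions~\ref{a1}, \ref{a3} and~\ref{a4} hold with $1\le p<2$ and the normalization \eqref{eq:norm}. All sampled indices are independent and uniform. By Lemma~\ref{lem:basic}, the function $d^p$ is convex.

\subsection{Algorithmic Framework}

The method has two phases. Algorithm~\ref{alg:halve}, a form of the method of \cite{AM}, brings the distance down to the scale $\ell=1$. Below that scale, Algorithm~\ref{alg:pass} gains order $q$ from a single full evaluation of $F$. It moves its reference point repeatedly and updates the reference value by sampled differences, as in \cite{SARAH,SPIDER}. The cost of these updates decreases geometrically.

\begin{algorithm}[ht]
\caption{Variance-Reduced Extragradient Blocks}\label{alg:halve}
\textbf{Initialization:} Take $s\in U$ and an integer $M\ge1$.

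\textit{Step 1:} Compute $F(s)$ and put $z_0=s$. For $t=0,\dots,N-1$, sample $i_t$ and compute
\begin{gather*}
\bar z_t=(1-\tfrac1N)z_t+\tfrac1Ns,\qquad y_t=P_U(\bar z_t-\tfrac1NF(s)),\\
\hat g_t=F(s)+F_{i_t}(y_t)-F_{i_t}(s),\qquad z_{t+1}=P_U(\bar z_t-\tfrac1N\hat g_t).
\end{gather*}

\textit{Step 2:} Replace $s$ by $s^+=\frac12\bigl(z_N+\frac1N\sum_{t<N}z_t\bigr)$.

\textit{Step 3:} Perform Steps~1 and~2 a total of $M$ times, and return the average $\bar y$ of all points $y_t$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{Refinement with One Full Evaluation}\label{alg:pass}
\textbf{Initialization:} Take $s_0\in U$, $r,\Delta>0$ and $\pi\in(0,1)$. Put $g_0=F(s_0)$, $j=0$ and $r_j=2^{-j}r$.

\textit{Step 1:} If $r_j^{p-1}\le\Delta$, return $s_j$. Otherwise, if $Lr_j\le\Delta/8$, return $P_U(s_j-g_j/L)$.

\textit{Step 2:} Put $n=\lceil2^{15-j/2}(Lr/\Delta)^2/\pi\rceil$, $\tau=2/(L\sqrt n)$ and $W=\{u\in U:\|u-s_j\|\le r_j\}$. Let $x_0$ minimize $\ip{g_j}{\cdot}$ on $W$. For $t=0,\dots,n-1$, sample $i_t$ and compute
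\[
\xi_t=F_{i_t}(x_t)-F_{i_t}(s_j),\qquad x_{t+1}=P_W(x_t-\tau(g_j+\xi_t)).
\]

\textit{Step 3:} Put $s_{j+1}=\frac1n\sum_{t<n}x_t$. Obtain $g_{j+1}$ by adding to $g_j$ the average of $F_i(s_{j+1})-F_i(s_j)$ over $n$ new indices. Increase $j$ by one and go to Step~1.
\end{algorithm}

\subsection{Convergence Analysis}

\begin{lemma}\label{lem:halve}
If $d(s)\le r$, Algorithm~\ref{alg:halve} uses at most $3NM$ queries, and $\Prob(d(\bar y)>r/2)\le4r^{2-p}/M$.
\end{lemma}

\begin{proof}
Let $u$ be the solution nearest to the initial point. Adding the two projection inequalities and applying Young's inequality gives
\[
\|z_{t+1}-u\|^2\le\|\bar z_t-u\|^2-\|\bar z_t-y_t\|^2-\tfrac2N\ip{\hat g_t}{y_t-u}+\tfrac1{N^2}\|\hat g_t-F(s)\|^2.
\]
The last term is at most $\frac1N\|y_t-s\|^2$. The first two terms together equal
\[
(1-\tfrac1N)\bigl(\|z_t-u\|^2-\|z_t-y_t\|^2\bigr)+\tfrac1N\bigl(\|s-u\|^2-\|s-y_t\|^2\bigr).
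\]
The conditional mean of $\hat g_t$ is $F(y_t)$, so \eqref{eq:qs} yields
\[
\E\|z_{t+1}-u\|^2\le(1-\tfrac1N)\E\|z_t-u\|^2+\tfrac1N\E\|s-u\|^2-\tfrac2N\E d(y_t)^p.
\]
Summing over $t$ and using convexity, we obtain
\[
\E\|s^+-u\|^2+\frac1N\sum_{t<N}\E d(y_t)^p\le\E\|s-u\|^2.
\]
Summing over the $M$ blocks gives $\E d(\bar y)^p\le r^2/M$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:pass}
If $d(s_0)\le r$, Algorithm~\ref{alg:pass} uses at most $N+C(Lr/\Delta)^2/\pi$ queries. With probability at least $1-\pi$, its output $y$ satisfies $y\in U^*$ or $d(y)^{p-1}\le\Delta$.
\end{lemma}

\begin{proof}
Step~2 is reached only if $Lr/\Delta>2^j/8$. In that case the number inside the ceiling exceeds one. Stage $j$ uses $4n$ queries, and summing over $j$ gives the stated cost.

Put $\pi_j=2^{-j/2}\pi/8$. The choice of $n$ ensures that
\begin{equation}\label{eq:n}
\frac{Lr_j}{\sqrt{\pi_jn}}\le\frac{2^{-j/2}\Delta}{64}.
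\end{equation}
We prove by induction that, with probability at least $1-2\sum_{l<j}\pi_l\ge1-\pi$,
\begin{equation}\label{eq:inv}
d(s_j)\le r_j,\qquad\|g_j-F(s_j)\|\le\frac\Delta{64}\sum_{l<j}2^{-l/2}\le\frac\Delta{16}.
\end{equation}
This holds for $j=0$. Assume it at a stage that reaches Step~2, and let $u=P_{U^*}(s_j)\in W$. The projection inequality and Young's inequality give
\[
2\tau\ip{g_j+\xi_t}{x_t-u}\le\|x_t-u\|^2-\|x_{t+1}-u\|^2+2\tau\ip{g_j}{x_t-x_{t+1}}+\tau^2\|\xi_t\|^2.
\]
We have $\|x_t-u\|\le2r_j$, $\|\xi_t\|\le Lr_j$ and $\ip{g_j}{x_0-x_n}\le0$. Hence
\[
\sum_{t<n}\ip{g_j+\xi_t}{x_t-u}\le2Lr_j^2\sqrt n.
\]
The terms $\ip{F(x_t)-F(s_j)-\xi_t}{x_t-u}$ are martingale differences with variance at most $4L^2r_j^4$. With probability at least $1-\pi_j$, their sum is at most $2Lr_j^2\sqrt{n/\pi_j}$. On this event, \eqref{eq:qs}, \eqref{eq:n}, \eqref{eq:inv} and $\Delta<r_j^{p-1}$ imply
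\[
d(s_{j+1})^p\le\frac1n\sum_{t<n}\ip{F(x_t)}{x_t-u}\le\frac{4Lr_j^2}{\sqrt{\pi_jn}}+\frac{\Delta r_j}8\le\frac{\Delta r_j}4\le r_{j+1}^p.
\]
Since $s_{j+1}\in W$, the sampling error in Step~3 has second moment at most $L^2r_j^2/n$. With probability at least $1-\pi_j$, its norm is at most the left side of \eqref{eq:n}. This completes the induction.

If $s_j$ is returned, the conclusion is immediate from \eqref{eq:inv}. Otherwise, \eqref{eq:step2} with $\lambda=1/L$ shows that $y\in U^*$ or $d(y)^{p-1}\le3\Delta/16+6Lr_j<\Delta$.
\end{proof}

\begin{theorem}\label{th:upper}
For $1\le p<2$ and $0<\eps<R$,
\[
\mathcal T(\eps)\le N\bigl(\Lambda+C_p(1+\kappa)\bigr).
\]
For $p=1$, this many queries suffice to find an exact solution with probability $2/3$.
\end{theorem}

\begin{proof}
Let $R_0=\min\{R,c_p'\}$, where $c_p'\le1/e$ depends only on $p$ and is fixed below.

\medskip\noindent
\textbf{First phase.} For each $j\ge0$ with $2^{-j}R>R_0$, run Algorithm~\ref{alg:halve} from the current point with $M=\lceil A_p\kappa\,2^{-j(2-p)/2}\rceil$. By Lemma~\ref{lem:halve}, stage $j$ fails to reduce the distance bound $2^{-j}R$ by half with probability at most $4\cdot2^{-j(2-p)/2}/A_p$. Choose $A_p$ so that these numbers sum to at most $1/6$. There are at most $1+\log_2(R/R_0)\le C_p(1+\kappa)$ stages. Hence this phase costs at most $C_pN(1+\kappa)$ queries and reaches distance $R_0$.

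\medskip\noindent
\textbf{Second phase for $p=1$.} Take $c_1'=1/e$, and run Algorithm~\ref{alg:pass} once with $r=R_0$, $\Delta=1/2$ and $\pi=1/6$. It costs at most $CN$ queries. The alternative $d(y)^0\le1/2$ in Lemma~\ref{lem:pass} is impossible for $y\notin U^*$, so a successful run returns a solution.

\medskip\noindent
\textbf{Second phase for $p>1$.} For $k=0,1,\dots$, run Algorithm~\ref{alg:pass} with $r=R_k$, $\Delta=2^kR_k$ and $\pi=2^{-k}/12$, and put $R_{k+1}=(2^kR_k)^q$. The failure probabilities sum to at most $1/6$. Since $L^2=N$, call $k$ costs at most $N(1+C2^{-k})$ queries. So $k$ calls cost at most $N(k+C)$ queries and reach distance $R_k$. If $c_p'$ is small enough, then
\[
q^{-k}\log\frac1{R_k}=\log\frac1{R_0}-(\log2)\sum_{j<k}jq^{-j}\ge\frac12\log\frac1{R_0}\ge\frac14\log\Bigl(e+\frac1R\Bigr).
\]
Thus $R_k\le\eps$ as soon as $k\ge\Lambda+\log_q4$.
\end{proof}

\section{Conclusions}\label{sec:conc}

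For $1<p<2$, the linear rates of \cite{CLH} can be improved to order $1/(p-1)$ per pass, and no algorithm has a higher order on the whole class. A parameter-free method attains this order under generalized smoothness. For Lipschitz components, \eqref{eq:main} also identifies what variance reduction achieves. It enlarges the scale at which superlinear convergence begins from $(\mu/L)^{1/(2-p)}$ to $(\mu\sqrt N/L)^{1/(2-p)}$, and it leaves the order unchanged.

Three questions remain. The constants in \eqref{eq:main} are not uniform in $p$. The method of Section~\ref{sec:vr} uses $L,\mu,p,R$ and projections onto intersections of $U$ with balls, and we do not know whether a parameter-free method attains the same nonasymptotic bound. Finally, we have not determined the best dependence of the initial phase on $L_1$ and $\alpha$.

\end{document}
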